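# Robust Tensor Tracking without the Curse of Dimensionality: Fractional-Power CP Decomposition and Global Recovery of Random High-Order Factors

Claude

*Autonomous unpublished manuscript*

***Abstract*—A rank-$r$ CP model of a streaming tensor with slices of order $N$ and side $I$ has $NIr$ factor entries, while each slice has $I^N$ entries. We show that random factors can be recovered and tracked with observations, delay and computation polynomial jointly in $N$, $I$ and $r$. The factor entries are assumed i.i.d. from a known regular law, such as the Gaussian, and $N$ must exceed a constant times $\log(NIr/\eta)$, where $\eta$ is the target accuracy. The rank may thus be exponential in $N$. The method needs no initialization and only two uniformly random entries per slice. It allows unknown slice weights within a wide range, inverse-polynomial drift, Gaussian noise larger than a typical rank-one entry, and independent additive outliers of any law at any fixed rate below one half. Uniform outliers are allowed at any fixed rate below one. The key fact is that a small fractional power of the moduli of the entries is nearly additive over the CP components. With no dense noise, an outlier rate below one half and polynomially many entries in one slice, a refinement step converges quadratically to the exact factors. The dependence on the noise level is optimal up to a constant in the exponent. Under standard noisy-parity conjectures, neither the order condition nor the independence of the outliers can be removed.**

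***Index Terms*—CP decomposition, streaming tensor, tensor completion, missing data, outlier, curse of dimensionality.**

## I. INTRODUCTION

The CP format is used for high-order data because its storage grows only linearly with the order. It is much less clear whether the number of observations and the work needed to *find* the factors can also avoid exponential growth.

Thanh, Abed-Meraim, Trung and Hafiane [1] formulated robust tensor tracking for high-order streams with missing entries and outliers, and proposed the RACP algorithm. Their theorem concerns convergence to a stationary point for a fixed dictionary. Their experiments suggest more: random, drifting factors are recovered from a random start under heavy corruption. However, an RACP update has a cost exponential in the order, and the analysis asks for at least $r$ observations in every row of every unfolding of every slice.

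We ask whether the true factors can be acquired and followed at a cost polynomial in the number of parameters. There are two apparent obstacles. First, an entry of a rank-one term is a product of $N$ random numbers, so most of its energy lies on entries that a polynomial sample never sees. Second, the sign of that entry is a parity of $N$ unknown bits, and learning noisy parities is believed to be intractable. We show that the first phenomenon can be used to separate the components, and that exact knowledge of the signs then follows from accurate knowledge of the magnitudes.

### A. Related Work

Adaptive CP decomposition goes back to Nion and Sidiropoulos [2]. Missing entries are treated in [3], [4], and outliers in [1]. The guarantees in [1], [3]–[5] concern stationarity rather than recovery. Recovery guarantees exist for subspace tracking [6], but vectorizing a slice leads to dimension $I^N$.

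For completion from uniformly random entries, the standard polynomial-time methods need about $I^{N/2}$ samples [7], [8]. Nearly linear sample bounds are known for fixed order and rank, without efficient algorithms [9], [10]. The closest result is due to Gomez-Leos and López [11]. They complete a noiseless *rank-one* tensor with nonzero entries from $O((NI)^2\log I)$ samples, using one linear system for the log-magnitudes and one over $\mathbb F_2$ for the signs. We borrow the second system. Algorithms for higher rank such as [12], [13] query the tensor at points of their own choosing. We know of no earlier guarantee under uniform sampling that is polynomial jointly in order, side and rank, even for static noiseless Gaussian factors.

On a logarithmic scale our model resembles max-affine regression. The general algorithms for that problem [14], [15] assume Gaussian covariates and take time exponential in the number of pieces. Gaitonde and Mossel [15] show that an event of inverse-polynomial probability isolates one piece, and Proposition 1(d) is an analogue of this. We also use three established tools: deconvolution by characteristic functions [16], three-view moment decompositions of mixtures [17], [18], and prox-linear minimization of sharp $\ell_1$ losses [19]. The link between tensor completion and noisy parities appears in [7].

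### B. Main Contributions

First, we propose the fractional-power CP algorithm (FPCP). For i.i.d. factors of at least logarithmic order, it recovers every factor entry to small relative error in polynomial time, from two entries per slice and without initialization (Theorem 1). The theorem assumes independent additive corruption and slow drift. At high order it covers the Gaussian simulation model of [1], with any fixed outlier rate below one and any outlier intensity (Corollary 1).

Second, in the absence of dense noise, we refine an accurate estimate to the exact factors using polynomially many entries of one slice. This step tolerates arbitrary values at randomly placed outliers of rate below one half (Theorem 2).

Third, we give limits on what any method can do (Theorem 3). One entry per slice does not suffice, and our dependence on dense noise is of the right exponential order. Two reductions show that the order condition and the independence of outliers are needed, unless noisy parities are easy to learn.

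### C. Paper Organization & Notations

Section II states the problem, Section III gives the algorithms, and Section IV analyses them. Section V concludes. The Appendix proves Theorems 2 and 3.

| Symbol | Meaning |
|---|---|
| $\mathbf i=(i_1,\dots,i_N)$, $\mathbb E_{\mathbf i}$ | position in $[I]^N$, and average over all positions |
| $\iota$, $\otimes$, $\mathbf A^{\#}$ | imaginary unit, tensor product, pseudo-inverse |
| $Q\ge NIr$ | parameter that sets accuracy and confidence |
| $L$, $\Lambda$ | $\log Q$ and $\sqrt{NL}$ |

Running time counts real arithmetic operations and evaluations of elementary functions.

## II. PROBLEM STATEMENT

Let $I\ge2$. At time $k$ the dictionary consists of factors $\mathbf U_k^{(n)}\in\mathbb R^{I\times r}$, $n\in[N]$. The low-rank slice is

$$
Y_k(\mathbf i)=\sum_{l=1}^r u_{k,l}T_{k,l}(\mathbf i),\qquad T_{k,l}(\mathbf i)=\prod_{n=1}^N U_k^{(n)}(i_n,l),
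$$

where the weights $u_{k,l}$ are unknown. As in [1], we observe some entries of

$$
X_k=Y_k+\mathcal O_k+\mathcal N_k,
$$

where $\mathcal O_k$ contains outliers and $\mathcal N_k$ is Gaussian noise. We wish to estimate the dictionary at the current time $t$, and we write $\mathbf U^{(n)}=\mathbf U_t^{(n)}$ and $T_l=T_{t,l}$.

An estimate is **$\eta$-accurate** if, after one permutation of the components, there are nonzero scalars $c_{n,l}$ such that

$$
\left|\frac{\hat U^{(n)}(a,l)}{c_{n,l}\,U^{(n)}(a,l)}-1\right|\le\eta\qquad\text{for all }n,a,l.
$$

This entrywise criterion implies a relative Frobenius error of at most $\eta$ in each rescaled factor.

The observed entries of each slice are split at random into disjoint pairs. The algorithm keeps the latest $m$ pairs $(\mathbf i_j,x_j),(\mathbf i_j',x_j')$. Pair $j$ comes from slice $k_j$, and these slices form the *window*. The window may be a single slice, or $m$ slices with two entries each.

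## III. PROPOSED METHODS

### A. Proposed FPCP Algorithm

Scale the data so that a factor entry $U$ has $\mathbb E\log|U|=0$, and put $v=\operatorname{Var}\log|U|$. For constants $K_0\le K$ chosen in Section IV, set

$$
R=Q^K,\qquad \theta=\sqrt{\frac{KL}{Nv(1-1/I)}}. \tag{1}
$$

Define $R_0$ and $\theta_0$ in the same way from $K_0$. Finally, let

$$
m=\lceil R^6\rceil,\qquad m_1=\lceil Q^9R_0^4\rceil,\qquad \tau=(Q^4m_1)^{-2}.
$$

The algorithm rests on the approximation $|Y_k|^\theta\approx\sum_l|u_{k,l}|^\theta|T_l|^\theta$. The right side is proportional to a mixture of the product distributions

$$
p_l(\mathbf i)=\prod_n p_{l,n}(i_n),\qquad p_{l,n}(a)=\frac{|U^{(n)}(a,l)|^\theta}{\sum_{a'}|U^{(n)}(a',l)|^\theta}. \tag{2}
$$

The exponent (1) is large enough to make these distributions almost disjoint. It is also small enough that polynomially many uniform samples reach each of them.

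**Stage 1: Outlier deconvolution.** Let $\mu$ be the measure $\theta\xi^{-1-\theta}d\xi$ restricted to $\{\xi>0: R^{-2}\le\xi^\theta\le R^{-2/5}\}$. Its mass $|\mu|$ is at most $R^2$. Draw $\xi_1,\dots,\xi_m$ independently from $\mu/|\mu|$, and compute

$$
\hat\chi(\xi)=\frac1m\sum_{j}e^{\iota\xi x_j'},\qquad
w_j=-|\mu|\operatorname{Re}\frac{e^{\iota\xi_jx_j}}{\hat\chi(\xi_j)}.
$$

Set $w_j=0$ if $|\hat\chi(\xi_j)|<1/(4Q)$. At these frequencies most low-rank entries are negligible, so $\hat\chi$ estimates the characteristic function of the corruption.

**Stage 2: Estimation of magnitudes.** Let $g$ be the least positive integer for which $b=\lfloor N/(3g)\rfloor$ satisfies $(b(I-1))^g\ge Q^5$. Fix three disjoint groups of modes, each made of $g$ blocks of $b$ modes. For $h=1,2,3$, define

$$
\mathbf F_h(\mathbf i)=\bigotimes_{\text{blocks }\beta\text{ of group }h}\big(\mathbf e_{i_n}-\mathbf 1/I\big)_{n\in\beta}\ \in[-1,1]^d,\qquad d=(bI)^g.
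$$

Apply simultaneous diagonalization (Fact 1 below) to

$$
\mathcal M=\frac1m\sum_jw_j\,\mathbf F_1(\mathbf i_j)\otimes\mathbf F_2(\mathbf i_j)\otimes\mathbf F_3(\mathbf i_j).
$$

This gives matrices $\hat{\mathbf A}_h\in\mathbb R^{d\times r}$ with unit columns. For each mode $n$, take two groups $h,h'$ that do not contain it, and compute

$$
\mathbf M_{n,a}=\frac1m\sum_jw_j\,1\{i_{j,n}=a\}\,\mathbf F_h(\mathbf i_j)\mathbf F_{h'}(\mathbf i_j)^\top,\qquad
q_{l,n,a}=\big[\hat{\mathbf A}_h^{\#}\mathbf M_{n,a}(\hat{\mathbf A}_{h'}^{\#})^\top\big]_{ll}.
$$

Set $|\hat U^{(n)}(a,l)|=(q_{l,n,a}/\sum_{a'}q_{l,n,a'})^{1/\theta}$. Products of these numbers define $|\hat T_l|$.

**Stage 3: Estimation of signs.** For each $l$, accept a pair $j\le m_1$ if $x_jx_j'\ne0$ and

$$
\left|\log\frac{|x_j|}{|x_j'|}-\log\frac{|\hat T_l(\mathbf i_j)|}{|\hat T_l(\mathbf i_j')|}\right|\le\tau. \tag{3}
$$

Find signs $s_n(a)\in\{\pm1\}$ such that every accepted pair satisfies

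$$
\prod_n s_n(i_{j,n})\,s_n(i'_{j,n})=\operatorname{sign}(x_jx_j'). \tag{4}
$$

This is a linear system over $\mathbb F_2$. Output $\hat U^{(n)}(a,l)=s_n(a)|\hat U^{(n)}(a,l)|$.

### B. Extension: Exact Refinement

Suppose that entries $(\mathbf i_j,x_j)$ of one slice and an estimated dictionary are given. Let $\hat u_l$ be a weighted median of the ratios $x_j/\hat T_l(\mathbf i_j)$, with weights $|\hat T_l(\mathbf i_j)|^{\theta_0}$. Put $\hat V_l=\hat u_l\hat T_l$.

Call a function *additive* if it has the form $\sum_nf_n(i_n)$. One iteration solves the linear program

$$
\min_{z_1,\dots,z_r\text{ additive}}\ \sum_j\frac{\big|x_j-\sum_l\hat V_l(\mathbf i_j)(1+z_l(\mathbf i_j))\big|}{\sum_l|\hat V_l(\mathbf i_j)|} \tag{5}
$$

and replaces $\hat V_l$ by the rank-one tensor $\hat V_le^{z_l}$.

## IV. PERFORMANCE ANALYSIS

### A. Assumptions

**(A1) Factors.** The factor entries at time $t$ are i.i.d. from a known law. The variable $Z=\log|U|$ has mean zero and density at most $B$, and $\mathbb Ee^{|Z|/B}\le2$, where $B\ge1$ is a constant. At each other time in the window, the factor entries are independent and their log-moduli have densities at most $B$. The rank is known.

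**(A2) Weights.** The weights are deterministic, with $e^{-\Lambda}\le|u_{k,l}|\le e^{\Lambda}$.

**(A3) Masks and corruption.** The masks, outliers, noise and factor trajectory are mutually independent. Given their sizes, on which we condition, the masks are independent and uniform. The noise entries are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma\le e^\Lambda$. The outlier entries are i.i.d. copies of a variable $O$ such that

$$
\mathbb P(O=0)=1-\omega\ge1/Q,\qquad|\mathbb Ee^{\iota\xi O}|\ge1/Q\quad\text{for all }\xi. \tag{6}
$$

**(A4) Drift.** With probability at least $1-Q^{-2}$, every factor entry stays within $Q^{-C}$ of its current value throughout the window. Here $C$ is the constant of Theorem 1.

Gaussian, half-normal and uniform laws satisfy (A1) after scaling. Condition (6) holds for *every* outlier law when $\omega\le1/2-1/Q$, because $|\mathbb Ee^{\iota\xi O}|\ge1-2\omega$. The algorithm is not given $\sigma$, $\omega$ or the law of $O$.

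### B. Main Results

**Theorem 1 (Global recovery).** *There are constants $K_0,K,C$, depending only on $B$, with the following property. Let $Q\ge NIr$ and $N\ge C\log Q$, and assume (A1)–(A4). Then FPCP uses $m=\lceil Q^{6K}\rceil$ pairs and $Q^{O(1)}$ operations, and its output is $Q^{-1}$-accurate with probability at least $1-1/Q$.*

Taking $Q=NIr/\eta$ gives accuracy $\eta$ at polynomial cost. The theorem follows from Proposition 1 and Lemmas 1–3.

We choose $K_0$, then $K$, then $C$, each sufficiently large in terms of $B$ and its predecessors. Since $Q\ge N\ge C\log Q$, this makes $Q$ as large, and $\theta$ as small, as we need. The letter $c$ denotes positive constants depending only on $B$. We write

$$
x\lesssim y\quad\text{for}\quad x\le Q^{c\sqrt K}\,y.
$$

For large $K$, any fixed positive power of $R=Q^K$ exceeds this loss. Assumption (A1) bounds $v$ above and below, so $e^{\theta\Lambda}\lesssim1$ and hence $|u_{k,l}|^{\pm\theta}\lesssim1$.

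Let $\varrho_l=|T_l|^\theta/\mathbb E_{\mathbf i}|T_l|^\theta$ be the density of $p_l$ with respect to the uniform law. Define the set on which component $l$ dominates by

$$
\Gamma_l=\Big\{\mathbf i:\ |T_l(\mathbf i)|\ge e^{4\Lambda}\max\big(1,\max_{l'\ne l}|T_{l'}(\mathbf i)|\big)\Big\}.
$$

**Proposition 1 (Key Properties).** *With probability $1-O(Q^{-2})$ over the factors, the following hold for all $l\ne l'$, all $s\in\{\frac12,1,2\}$ and all $k$ in the window. They also hold with $K_0$ in place of $K$.*

(a) *Moments:* $R^{s^2/2}\lesssim\mathbb E_{\mathbf i}|T_l|^{s\theta}\lesssim R^{s^2/2}$ *and* $\mathbb E_{\mathbf i}|T_lT_{l'}|^{\theta/2}\lesssim R^{1/4}$.

(b) *Boundedness:* $Q^{-5B}\le|U^{(n)}(a,l)|\le Q^{5B}$, $\ p_{l,n}(a)\ge Q^{-2}$, *and* $|T_{k,l}/T_l-1|\le Q^{-C/2}$.

(c) *Additivity:* $\mathbb E_{\mathbf i}|Y_k|^{s\theta}\lesssim R^{s^2/2}$ *and*

$$
\mathbb E_{\mathbf i}\Big||Y_k|^\theta-\sum_l|u_{k,l}|^\theta|T_l|^\theta\Big|\lesssim R^{1/4}.
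$$

(d) *Dominance:* $p_l(\Gamma_l)\ge1-Q^{-4}$ *and* $\mathbb E_{\mathbf i}\varrho_l^2\le R^2$.

*Proof.* (a) Let $(s,s')$ be one of $(\frac12,0),(1,0),(2,0),(\frac12,\frac12)$. Then $\log\mathbb E_{\mathbf i}|T_l|^{s\theta}|T_{l'}|^{s'\theta}$ is a sum of $N$ independent copies of

$$
H=\log\Big(\frac1I\sum_{a=1}^Ie^{\theta W_a}\Big),\qquad W_a=sZ_a+s'Z_a',
$$

where the $Z_a,Z_a'$ are independent copies of $Z$. Each $W_a$ has mean zero and variance $V=(s^2+s'^2)v$, and $\mathbb Ee^{|W_a|/(2B)}\le2$. For $\theta\le1/(2B)$, the power mean inequality gives

$$
e^{\pm H/(2B\theta)}\le\frac1I\sum_ae^{\pm W_a/(2B)},\qquad\text{hence}\qquad\mathbb Ee^{|H|/(2B\theta)}\le4. \tag{7}
$$

We have $H=(e^H-1)-\frac12(e^H-1)^2+O(|H|^3e^{2|H|})$. Also, uniformly in $I$,

$$
\mathbb E(e^H-1)=\theta^2V/2+O(\theta^3),\qquad\mathbb E(e^H-1)^2=\theta^2V/I+O(\theta^3).
$$

Together with (1) and (7), this yields

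$$
N\,\mathbb EH=\tfrac12(s^2+s'^2)KL+O(\theta KL).
$$

The last term is $O(L)$ once $\theta\le1/K$. By (7) and Bernstein's inequality, the sum is within $c\theta\Lambda=O(\sqrt KL)$ of its mean, except with probability $Q^{-5}$. A union bound over at most $4r^2$ cases proves (a).

(b) We have $\mathbb P(|Z|>5BL)\le2Q^{-5}$, and there are at most $Q$ entries. This gives the first bound. It follows that $p_{l,n}(a)\ge Q^{-10B\theta}/I\ge Q^{-2}$. By (A4), each entry changes by a relative amount of at most $Q^{5B-C}$. Multiplying over $N$ modes gives the last bound.

(c) The first bound follows from (a), (b) and the subadditivity of $y\mapsto|y|^{s\theta}$. For the second, let $y_1$ have the largest modulus among real numbers $y_1,\dots,y_r$. Subadditivity gives

$$
\Big|\,\big|\textstyle\sum_ly_l\big|^\theta-\sum_l|y_l|^\theta\Big|\le2\sum_{l>1}|y_l|^\theta\le2\sum_{l<l'}|y_ly_{l'}|^{\theta/2}.
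$$

Apply this to $y_l=u_{k,l}T_{k,l}(\mathbf i)$ and average using (a). By (b), replacing $T_{k,l}$ with $T_l$ costs $\lesssim Q^{-C/2}R^{1/2}\le1$.

(d) By (a),

$$
p_l\big(|T_l|<e^{4\Lambda}|T_{l'}|\big)\le e^{2\theta\Lambda}\frac{\mathbb E_{\mathbf i}|T_lT_{l'}|^{\theta/2}}{\mathbb E_{\mathbf i}|T_l|^\theta}\lesssim R^{-1/4}.
$$

Similarly, $p_l(|T_l|<e^{4\Lambda})\lesssim R^{-1/2}$ and $\mathbb E_{\mathbf i}\varrho_l^2\lesssim R$. Sum over $l'$ and take $K_0$ large. ∎

**Lemma 1 (Deconvolution).** *Fix factors satisfying Proposition 1, and at most $Q^{37}$ functions $F:[I]^N\to[-1,1]$ with $\mathbb E_{\mathbf i}F=0$. There are numbers $\lambda_l$, not depending on $F$, with $R^{1/2}\lesssim\lambda_l\lesssim R^{1/2}$, such that with probability $1-O(Q^{-2})$ all these functions satisfy*

$$
\Big|\frac1m\sum_jw_jF(\mathbf i_j)-\sum_l\lambda_l\,\mathbb E_{p_l}F\Big|\lesssim R^{17/40}. \tag{8}
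$$

*Proof.* Here and below we treat the $2m$ positions as independent and uniform. They are then all distinct except with probability $2m^2/I^N\le Q^{-2}$, and this also bounds the change of law in total variation.

Let $\chi(\xi)=e^{-\sigma^2\xi^2/2}\,\mathbb Ee^{\iota\xi O}$. On the support of $\mu$ we have $(\sigma\xi)^\theta\lesssim R^{-2/5}$. Hence $\sigma\xi\le1$ and $|\chi(\xi)|\ge1/(2Q)$.

Since $|1-e^{\iota y}|\le2|y|^{\theta/2}$, Proposition 1(c) gives

$$
\Big|\frac{\mathbb E\hat\chi(\xi)}{\chi(\xi)}-1\Big|\le2\xi^{\theta/2}\max_k\mathbb E_{\mathbf i}|Y_k|^{\theta/2}\lesssim R^{-1/5+1/8}=R^{-3/40}.
$$

Call $\xi$ *bad* if $|\hat\chi(\xi)-\mathbb E\hat\chi(\xi)|>1/R$. By Chebyshev's inequality, each $\xi$ is bad with probability at most $R^{-4}$. By Markov's inequality, the bad set has $\mu$-measure at most $1/R$, except with probability $1/R$. Condition on second members of the pairs for which this holds. At every frequency that is not bad,

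$$
|\hat\chi|\ge1/(4Q),\qquad|\chi/\hat\chi-1|\lesssim R^{-3/40}. \tag{9}
$$

Put $Y=Y_{k_j}$. Because $F$ has mean zero,

$$
\mathbb E[w_jF(\mathbf i_j)]=\int_{|\hat\chi|\ge1/(4Q)}\mathbb E_{\mathbf i}\Big[F\operatorname{Re}\Big((1-e^{\iota\xi Y})\frac{\chi(\xi)}{\hat\chi(\xi)}\Big)\Big]\,d\mu(\xi). \tag{10}
$$

For $\theta\le1/2$ we have

$$
\int_0^\infty(1-\cos\xi y)\frac{\theta\,d\xi}{\xi^{1+\theta}}=c_\theta|y|^\theta,\qquad
\int_0^\infty|1-e^{\iota\xi y}|\frac{\theta\,d\xi}{\xi^{1+\theta}}\le4|y|^\theta,
$$

where $c_\theta=\Gamma(1-\theta)\cos(\pi\theta/2)\in[\frac12,2]$. The difference between (10) and $c_\theta\mathbb E_{\mathbf i}[F|Y|^\theta]$ therefore has four parts.

- Bad frequencies contribute $O(Q/R)$.
- By (9), replacing $\chi/\hat\chi$ with $1$ elsewhere costs $\lesssim R^{-3/40}\mathbb E_{\mathbf i}|Y|^\theta\lesssim R^{17/40}$.
- Frequencies above the support of $\mu$ contribute at most $2R^{2/5}$.
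- Since $1-\cos y\le2|y|^{2\theta}$, frequencies below the support contribute at most $2R^{-2}\mathbb E_{\mathbf i}|Y|^{2\theta}\lesssim1$.

Proposition 1(c) now gives (8) for the expectation of the empirical average, with

$$
\lambda_l=c_\theta\,\mathbb E_{\mathbf i}|T_l|^\theta\cdot\frac1m\sum_j|u_{k_j,l}|^\theta.
$$

The summands $w_jF(\mathbf i_j)$ are conditionally independent and bounded by $4QR^2$. Their average deviates from its mean by more than $1$ with probability at most $16Q^2/R^2$. A union bound finishes the proof. ∎

We next use the stability of simultaneous diagonalization. The following is the well-conditioned case of [18, Thm. 2.3], with the failure probability made explicit.

**Fact 1.** *There are an absolute constant $c_0\ge1$ and a randomized polynomial-time algorithm with the following property. Let $\zeta,\delta\in(0,\frac12)$, and let the input be a positive multiple of*

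$$
\sum_{l=1}^rs_l\,\mathbf a_l\otimes\mathbf b_l\otimes\mathbf c_l+\mathcal E\in\mathbb R^{d\times d\times d}.
$$

*Suppose that the three factor matrices have unit columns and Gram matrices within $1/2$ of the identity in operator norm. If $1\le s_l\le\kappa$ and $\|\mathcal E\|_F\le(\zeta\delta/(\kappa d))^{c_0}$, then with probability at least $1-\delta$ the algorithm returns all columns within distance $\zeta$, up to signs and a common permutation.*

The algorithm contracts the third mode with two Gaussian vectors $\mathbf y,\mathbf y'$ and diagonalizes the resulting pencil. Randomness enters only through the sizes of $\langle\mathbf y,\mathbf c_l\rangle$ and $\langle\mathbf y',\mathbf c_l\rangle$ and the gaps between their ratios. These are bounded above and below by powers of $d/\delta$ with probability $1-\delta$, which gives the stated dependence on $\delta$.

**Lemma 2 (Magnitudes).** *Fix any constant $C_1$. If $K$ is large enough, then with probability $1-O(Q^{-2})$ there are a permutation of the components and scalars $c_{n,l}>0$ such that*

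$$
\left|\log\frac{|\hat U^{(n)}(a,l)|}{c_{n,l}|U^{(n)}(a,l)|}\right|\le Q^{-C_1}\qquad\text{for all }n,a,l.
$$

*Proof. Dimensions.* The choice $g=\lceil5L\rceil$ gives $b\ge3$ and meets the requirement of Stage 2. So the minimal $g$ is at most $6L$. Consequently $b\ge N/(36L)$, which gives $b\ge2$ and $\theta\ge1/b$. Minimality of $g$ also gives $(b(I-1))^g\le Q^5NI\le Q^6$. Hence

$$
d\le(b(I-1))^{2g}\le Q^{12}.
$$

The entries of $\mathcal M$ and of all the $\mathbf M_{n,a}$ correspond to at most $Q^{37}$ bounded functions of mean zero, so Lemma 1 applies to them.

Since $p_l$ is a product distribution,

$$
\mathbf A_{h,l}:=\mathbb E_{p_l}\mathbf F_h=\bigotimes_\beta\mathbf a_{l,\beta},\qquad\mathbf a_{l,\beta}=(p_{l,n}-\mathbf 1/I)_{n\in\beta}.
$$

The vectors $\mathbf a_{l,\beta}$ are independent and almost surely nonzero.

*Angles.* The law of $\bar{\mathbf a}=\mathbf a_{l,\beta}/\|\mathbf a_{l,\beta}\|$ is invariant under permutations of the indices within any one mode, and under permutations of the modes. Its part in each mode sums to zero. Therefore

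$$
\mathbb E\,\bar{\mathbf a}\bar{\mathbf a}^\top=\frac{\boldsymbol\Pi}{b(I-1)},
$$

where $\boldsymbol\Pi$ projects onto the vectors that sum to zero in each mode. For $l\ne l'$, the expected squared cosine between $\mathbf A_{h,l}$ and $\mathbf A_{h,l'}$ is thus $(b(I-1))^{-g}\le Q^{-5}$. By Markov's inequality, the three normalized Gram matrices are within $1/2$ of the identity, except with probability $12r^2Q^{-5}$.

*Lengths.* Clearly $\|\mathbf A_{h,l}\|\le\sqrt d$. For a lower bound, use one mode $n$ of each block, and take $H$ as in (7) with $(s,s')=(1,0)$. Then

$$
\sqrt2\,\|\mathbf a_{l,\beta}\|\ge|p_{l,n}(1)-p_{l,n}(2)|\ge\frac\theta I\,|Z_1-Z_2|\,e^{-\theta|Z_1|-\theta|Z_2|-H}.
$$

The density of $Z_1-Z_2$ is at most $B$. So the Cauchy–Schwarz inequality and (7) give $\mathbb E\big(\theta/(I\|\mathbf a_{l,\beta}\|)\big)^{1/4}\le c$. Multiply over the $g$ blocks and apply Markov's inequality. Except with probability $Q^{-4}$,

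$$
\|\mathbf A_{h,l}\|\ge(\theta/I)^gc^{-4g}Q^{-16}\ge d^{-1}c^{-4g}Q^{-16}\ge Q^{-O(1)}.
$$

The last exponent does not depend on $K$. We take a union bound over $h$ and $l$.

*Decomposition.* By Lemma 1, $\mathcal M$ differs from $\sum_l\lambda_l\mathbf A_{1,l}\otimes\mathbf A_{2,l}\otimes\mathbf A_{3,l}$ by $\lesssim R^{17/40}$ in Frobenius norm. After normalization, we are in the setting of Fact 1 with $\kappa\lesssim1$ and $\|\mathcal E\|_F\lesssim R^{-3/40}$. For large $K$ we may take $\delta=Q^{-2}$ and $\zeta=R^{-\alpha}$, where $\alpha=1/(20c_0)$.

Likewise, $\mathbf M_{n,a}$ differs from $\sum_l\lambda_lp_{l,n}(a)\mathbf A_{h,l}\mathbf A_{h',l}^\top$ by $\lesssim R^{17/40}$. The normalized factor matrices are well conditioned, so

$$
q_{l,n,a}=\pm\lambda_l\|\mathbf A_{h,l}\|\|\mathbf A_{h',l}\|\big(p_{l,n}(a)+e_{l,n,a}\big),\qquad|e_{l,n,a}|\lesssim R^{-\alpha}.
$$

The prefactor does not depend on $a$, and it cancels on normalization. Since $p_{l,n}(a)\ge Q^{-2}$ and $1/\theta\le Q$, formula (2) shows that the logarithmic error in the lemma is $\lesssim R^{-\alpha}$. This is at most $Q^{-C_1}$ for large $K$. ∎

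**Lemma 3 (Signs).** *Choose $C_1\ge2$ so that $2NQ^{-C_1}\le\tau/4$. With probability $1-O(Q^{-2})$, Stage 3 returns the true signs, up to one sign for each mode and component.*

*Proof.* The number $\tau$ involves only $K_0$, so $C_1$ can be fixed before $K$. By Lemma 2 and Proposition 1(b), replacing $\hat T_l$ in (3) with $T_l$ or $T_{k_j,l}$ changes the left side by at most $\tau/2$. The events below involve only the true factors and the data, so reusing the data is harmless.

*No false equation is accepted.* Fix $l$ and a pair with positions $\mathbf i\ne\mathbf i'$ in slice $k$. With $u=u_{k,l}$, write

$$
y=\frac{x}{T_{k,l}(\mathbf i)}=u+\rho,\qquad y'=\frac{x'}{T_{k,l}(\mathbf i')}=u+\rho'.
$$

If the pair is accepted and the true signs violate (4), then $yy'<0$ and $\big|\log|y/y'|\big|\le2\tau$. This implies

$$
|y+y'|\le3\tau|y'|. \tag{11}
$$

We bound the probability of (11) without conditioning on Proposition 1. Choose $n$ with $i_n\ne i_n'$. Condition on the corruption and on all factor entries at time $k$ except $U_k^{(n)}(i_n,l)$ and $U_k^{(n)}(i_n',l)$. Then $\rho$ is a constant divided by the first of these entries, and $\rho'$ is a constant divided by the second. So they are independent, and (A1) gives

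$$
\mathbb P(|\rho-z|\le s|z|)\le3Bs\qquad(z\ne0,\ 0<s\le\tfrac12). \tag{12}
$$

The same bound holds for $\rho'$.

Put $z=2u+\rho'$, so that $y+y'=\rho+z$ and $y'=z-u$. By (12) for $\rho'$, the event $|z|\le\sqrt\tau|u|$ has probability at most $2B\sqrt\tau$. Outside this event, $|y'|\le2|z|/\sqrt\tau$, and (11) forces $|\rho+z|\le6\sqrt\tau|z|$. By (12), this has probability at most $18B\sqrt\tau$. The union over all pairs and components has probability at most $20Brm_1\sqrt\tau=O(Q^{-3})$.

*Every wrong assignment is excluded.* Now fix factors satisfying Proposition 1 with $K_0$, and define $p_l$ using $\theta_0$. Let $s$ be an assignment for which $\Delta_n(a)=s_n(a)\operatorname{sign}U^{(n)}(a,l)$ is nonconstant in $a$ for some $n$.

Under $p_l\otimes p_l$, condition on every coordinate except $i_n$. Some value of $i_n$ makes $\prod_{n'}\Delta_{n'}(i_{n'})\Delta_{n'}(i'_{n'})=-1$, so this event has probability at least $Q^{-2}$. Its intersection with $\Gamma_l\times\Gamma_l$ has probability at least $Q^{-2}/2$. By Cauchy–Schwarz and Proposition 1(d), the intersection has uniform probability at least $Q^{-4}R_0^{-4}/4$.

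Independently, with probability at least $1/(4Q^2)$, neither entry is an outlier and both noise values have modulus at most $\sigma$. Each of the two observations then equals $u_{k,l}T_l$ at its position, up to relative error

$$
Q^{-C/2}+3re^{-2\Lambda}\le\tau/8,
$$

because $\Lambda\ge\sqrt C\,L$. Such a pair is accepted, and its equation excludes $s$.

Each pair therefore excludes $s$ with probability at least $Q^{-7}R_0^{-4}$. The probability that some wrong assignment survives, for some component, is at most $r2^{NI}e^{-Q^2}$. ∎

*Proof of Theorem 1.* Lemmas 2 and 3 give the stated accuracy. The total failure probability is $O(Q^{-2})\le1/Q$. Since $m$, $m_1$ and $d$ are polynomial in $Q$, so is the cost of every stage. ∎

**Corollary 1 (The Gaussian model of [1]).** *Let the initial factor entries and all weights be independent standard normal variables. Let the factor entries follow independent random walks with $\mathcal N(0,\epsilon^2)$ steps. Let outliers occur at rate $\omega<1$ and be uniform on $[0,A]$, with $A$ arbitrary. Assume the independence and uniform masks of (A3), with at least two entries per slice. Put $s_t=\exp(\mathbb E\log|G|)\sqrt{1+\epsilon^2t}$, where $G\sim\mathcal N(0,1)$. Suppose that*

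$$
Q\ge\max\Big\{NIr,\frac4{(1-\omega)^2}\Big\},\quad N\ge C\log Q,\quad\epsilon\le Q^{-2C},\quad\sigma\le s_t^Ne^\Lambda.
$$

*Then at any given time $t\ge m$, FPCP applied to the data divided by $s_t^N$ is $Q^{-1}$-accurate with probability at least $1-2/Q$.*

*Proof.* Dividing the factors by $s_t\ge1/2$ gives (A1) with an absolute $B$. The window has at most $m$ slices, so (A2) fails with probability at most $2mre^{-\Lambda}\le1/Q$. We condition on the weights. By Markov's inequality, all rescaled displacements in the window are at most $2\epsilon mQ^4\le Q^{-C}$, except with probability $Q^{-3}$. This gives (A4).

It remains to check (6). With $y=A\xi/2$,

$$
\mathbb Ee^{\iota\xi O}=1-\omega+\omega e^{\iota y}\frac{\sin y}{y}.
$$

If $|y|\le\pi/2$, the real part is at least $1-\omega$. If $\omega|\sin y/y|\le(1-\omega)/2$, the modulus is at least $(1-\omega)/2$. In the remaining case, the imaginary part has modulus $\omega|y|(\sin y/y)^2\ge(1-\omega)^2/4$. ∎

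**Theorem 2 (Exact refinement).** *Let $Q\ge NIr$ and $N\ge C\log Q$. Assume (A1) and (A2) for one slice, and let $\sigma=0$. Observe $m_2=\lceil Q^{20}R_0^4\rceil$ uniformly random entries, each corrupted independently with probability $\omega\le1/2-1/Q$. With probability at least $1-1/Q$, the following holds for all values of the corrupted entries and all initial dictionaries of accuracy $\eta_0=Q^{-10}R_0^{-2}$. After $q$ iterations of (5), and up to the permutation of the components,*

$$
\max_{l,\mathbf i}\left|\log\frac{\hat V_l(\mathbf i)}{u_{t,l}T_l(\mathbf i)}\right|\le2^{-2^q}.
$$

Theorem 2 can be initialized in two ways.

- For independent additive outliers, apply Theorem 1 to the same slice with $1/\eta_0$ in place of $Q$, enlarging $C$ accordingly. A single slice is then completed to arbitrary precision from $Q^{O(1)}$ random entries. No assumption on drift is needed, so abrupt changes are allowed.
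- For arbitrary outlier values, the previous output is a valid initialization if the factor entries move by at most $Q^{-C}$ per step, by Proposition 1(b). If each slice satisfies the hypotheses of Theorem 2, an accurate start propagates through $H$ slices with probability at least $1-H/Q$.

### C. Discussion

To state the limits of these results, let $\mathrm{XOR}(N,I,\nu)$ be the following problem. There are hidden uniform signs $s_n(a)$. A sample consists of a uniform $\mathbf i$ and the label $\prod_ns_n(i_n)$, flipped with probability $\nu$. The task is to recover each $s_n$ up to sign. For $I=2$ this is learning parity with noise (LPN) [20]. For large $I$ it is the $N$-partite form of sparse LPN [21], [22].

**Theorem 3 (Limits).**

(a) *In the model of Corollary 1, but with at most one entry per slice, the data are independent of the signs of the current factor entries.*

(b) *Assume (A1) and (A3), with constant factors, unit weights, $\sigma=e^\Lambda$ and $L\le N$. The joint law of the factors and of $M$ observed entries is within total variation distance $MrQ^{-c}$ of a law under which they are independent.*

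(c) *Let $r=1$, with constant Gaussian factors, unit weights and $\sigma=0$. Let outliers occur at rate $\omega$ and take the value $-2Y(\mathbf i)$. Then $\mathrm{XOR}(N,I,\omega)$ reduces to $\frac12$-accurate recovery.*

(d) *For all $N$ and $I$, there is a rank-one model satisfying (A1)–(A4), with an absolute $B$ and $\omega=1/4$, such that $\mathrm{XOR}(N,I,\nu)$ with some $\nu\in[ce^{-N},1/4]$ reduces to $\frac12$-accurate recovery.*

*Both reductions use one sample per entry and have polynomial overhead. With $M$ entries, they lose at most $M^2/I^N$ in success probability.*

Parts (a) and (b) are unconditional. Together with Theorem 1, part (b) shows that the number of entries needed at noise level $\sigma>1$ is

$$
\exp\big(\Theta((\log\sigma)^2/N)\big),
$$

whenever $(\log\sigma)^2/N$ lies between a large multiple of $\log(NIr)$ and a small multiple of $N$.

The consequences of (c) and (d) are conditional. If LPN at constant noise rate is hard, Theorem 1 cannot extend to outliers that depend on the signal. Sparse LPN is conjectured to be hard for $N\to\infty$ at noise rates of order $I^{-\beta}$ or more, where $\beta<1$. Under the partite form of this conjecture, recovery under (A1)–(A4) cannot be done in polynomial time for unbounded $N\le\beta\log I$. By Theorem 1, it can be done once $N\ge C\log(NIr)$. In this sense, raising the order makes the problem easier.

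Our results have several limitations. The constants and exponents are large and have not been optimized, and we report no experiments. The theorems do not cover the small orders simulated in [1], worst-case factors, or the RACP iteration itself. The tolerated noise exceeds the geometric mean of the entries of a rank-one term, but it is in general far below their root mean square. Theorem 3(b) shows that this last restriction is unavoidable.

## V. CONCLUSIONS

For random factors of at least logarithmic order, with independent corruption and slow drift, robust CP tracking has polynomial sample and time complexity in the order, side and rank together. A small fractional power turns the signed CP model into a mixture of product distributions. The marginal law of the data identifies the corruption at the relevant scale. Accurate magnitudes then select sign equations that contain no errors. Reducing the polynomial exponents and treating structured factors remain open.

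## APPENDIX: PROOFS OF THEOREMS 2 AND 3

### A. Proof of Theorem 2

Use Proposition 1 with $K_0$, and treat the positions as independent, as in Lemma 1. Put $V_l=u_{t,l}T_l$. On $\Gamma_l$ we have $|V_{l'}|\le e^{-2\Lambda}|V_l|$ for $l'\ne l$. For a tuple $f=(f_1,\dots,f_r)$ of additive functions, define

$$
\|f\|=\max_{l,\mathbf i}|f_l(\mathbf i)|,\qquad Jf=\frac{\sum_lV_lf_l}{\sum_l|V_l|},\qquad\gamma=\tfrac12Q^{-7}R_0^{-2}.
$$

Note that $|Jf|\le\|f\|$.

*Initialization.* Let $\psi_j=1$ if entry $j$ is clean and $\mathbf i_j\in\Gamma_l$, and let $\psi_j=-1$ otherwise. Then

$$
\mathbb E[\varrho_l(\mathbf i_j)\psi_j]=2(1-\omega)p_l(\Gamma_l)-1\ge\frac3{2Q}.
$$

Since $\mathbb E_{\mathbf i}\varrho_l^2\le R_0^2$, Chebyshev's inequality shows that, with probability $1-O(Q^{-2})$, for every $l$,

$$
\frac1{m_2}\sum_j\varrho_l(\mathbf i_j)\psi_j\ge\frac1Q,\qquad\frac1{m_2}\sum_j\varrho_l(\mathbf i_j)\le2.
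$$

For any $\eta_0$-accurate dictionary, the median weights are proportional to $\varrho_l(\mathbf i_j)$ up to relative error $4N\eta_0$. So the clean entries in $\Gamma_l$ carry more than half of the weight, and the median lies in the range of their ratios. It follows that $V_l=\hat V_le^{f_l}$ for additive functions $f_l$ with

$$
\|f\|\le4N\eta_0+2re^{-2\Lambda}\le\gamma/4.
$$

*Sharpness.* Let $z$ be an additive tuple with $\|z\|=1$, and choose $l$ with $\max|z_l|=1$. If every summand of $z_l$ has oscillation below $1/(2N)$, then $|z_l|\ge1/2$ everywhere. Otherwise, take a mode whose summand has oscillation at least $1/(2N)$, and condition on the other modes. In both cases,

$$
p_l\big(|z_l|\ge1/(4N)\big)\ge Q^{-2}.
$$

On the intersection of this event with $\Gamma_l$, we have $|Jz|\ge1/(8N)$. By Cauchy–Schwarz, the intersection has uniform probability at least $Q^{-4}R_0^{-2}/4$. Hence $\mathbb E_{\mathbf i}|Jz|\ge Q^{-6}R_0^{-2}$.

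Let $\phi_j=1$ for clean entries and $\phi_j=-1$ for corrupted ones. Then

$$
\mathbb E\big[\phi_j|Jz(\mathbf i_j)|\big]=(1-2\omega)\,\mathbb E_{\mathbf i}|Jz|\ge4\gamma.
$$

The additive tuples form a space of dimension at most $Q$, so its unit sphere has a $\gamma$-net of size at most $(3/\gamma)^Q$. Apply Hoeffding's inequality on the net. Except with probability $(3/\gamma)^Qe^{-m_2\gamma^2/2}\le Q^{-2}$,

$$
\frac1{m_2}\sum_j\phi_j|Jz(\mathbf i_j)|\ge2\gamma\|z\|\qquad\text{for all additive }z. \tag{13}
$$

None of the events above involves the corrupted values or the initial dictionary.

*Contraction.* Suppose that $V_l=\hat V_le^{f_l}$ with $\|f\|\le\gamma/4$. Define $\hat J$ from the $\hat V_l$ in the same way as $J$. Then $|\hat Jz-Jz|\le3\|f\|\|z\|$, so (13) holds for $\hat J$ with $\gamma$ in place of $2\gamma$.

At the feasible point $f$, each clean term of (5) is at most $\|f\|^2$. Let $z$ be a minimizer. Comparing its objective value with that of $f$, and using the triangle inequality in each term, gives

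$$
0\ge\frac1{m_2}\sum_j\phi_j|\hat J(z-f)(\mathbf i_j)|-2\|f\|^2\ge\gamma\|z-f\|-2\|f\|^2.
$$

The new error is $f-z$. Thus the quantity $2\|f\|/\gamma$, which starts at no more than $1/2$, is replaced by at most its square in each iteration. ∎

### B. Proof of Theorem 3

(a) Given the factors and the positions, the observed low-rank values are independent centered Gaussians with variances $\sum_lT_{k,l}(\mathbf i)^2$. Their law depends only on the moduli of the factor entries. Negating the whole trajectory of any one entry preserves these moduli and the law of the factors. So the current signs are uniform and independent of the data.

(b) For $0<s\le1$, the total variation distance between $\mathcal N(y,\sigma^2)$ and $\mathcal N(0,\sigma^2)$ is at most $\min(1,|y|/\sigma)\le(|y|/\sigma)^s$. Adding independent outliers cannot increase it. For small $s$, (A1) gives $\mathbb E|Y(\mathbf i)|^s\le re^{c_1s^2N}$. Deleting the signal from all $M$ entries therefore changes the joint law by at most

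$$
Mr\exp(c_1s^2N-s\Lambda).
$$

Take $s=c_2\sqrt{L/N}$ with a small constant $c_2$. The bound is then at most $MrQ^{-c_2/2}$.

(c) Draw the moduli of the factor entries, and let the hidden signs be their signs. For each XOR sample, output its label times $|T_1(\mathbf i)|$. This has the required law, and a $\frac12$-accurate estimate reveals each $s_n$ up to sign. The loss $M^2/I^N$ accounts for repeated positions.

(d) Take constant factors with entries uniform on $[-e,e]$, so that $\mathbb E\log|U|=0$ and $|T_1|\le A:=e^N$. Take unit weights, $\sigma=1$, and Cauchy outliers of scale $A$ at rate $1/4$. Then (A1)–(A4) hold.

Let $\varphi$ be the density of the total corruption. There are absolute constants $c_3,c_4>0$ such that, for all $x$ and all $|y|\le A$,

$$
\frac{c_3A}{A^2+x^2}\le\varphi(x-y)\le\frac{c_4A^2}{A^2+x^2}.
$$

The lower bound comes from the Cauchy part, and both parts obey the upper bound. Hence $\varphi(x-y)/\varphi(x+y)\le c_5A$, where we take $c_5\ge3$. Put $\nu=1/(1+c_5A)$. For $0\le y\le A$, the functions

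$$
\varphi_\pm(x)=\frac{(1-\nu)\varphi(x\mp y)-\nu\varphi(x\pm y)}{1-2\nu}
$$

are probability densities, and $(1-\nu)\varphi_\pm+\nu\varphi_\mp=\varphi(\cdot\mp y)$.

Draw the moduli as in (c). For an XOR sample with label $\pm1$, put $y=|T_1(\mathbf i)|$ and output a draw from $\varphi_\pm$, obtained by rejection sampling. By the last identity, the output is distributed as $T_1(\mathbf i)$ plus independent corruption. The rest is as in (c). ∎
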